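\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[noadjust]{cite}
\usepackage[colorlinks]{hyperref}

\newcommand{\T}{\mathbb{T}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Pj}{\mathcal{P}}
\newcommand{\Pc}{P^{\textrm{clean}}}
\newcommand{\Pn}{P^{\textrm{noisy}}}
\newcommand{\OO}{\mathrm{O}(2)}

\title{A Rational Function Based Proof of Unique Recovery in Unknown View Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2D unknown view tomography, an image is observed through projections whose angles are drawn from an unknown distribution. A theorem of Zehni and Zhao asserts that the law of these projections determines the image and the angle distribution, up to a common rotation or reflection. Its proof rests on an angle recovery theorem of Basu and Bresler, and on a moment condition that is omitted from the statement. We give a short proof that needs no angle recovery theorem. The angle is a rational function of the projection moments, so two solutions differ by a rational change of angle, and the poles and degree of that function force it to be a rotation or reflection. This yields the image, the distribution and the uniqueness of the transformation together. With no condition on the image the statement is false. Our condition is weaker than the one in the original proof, and we show that it is necessary. The proof therefore covers every square integrable image on the disk for which the statement is true.
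\end{abstract}

\section{Introduction}
\label{sec:intro}
Tomographic imaging infers an object from its line integrals. In CT the scanner records the direction of each projection. In cryo-electron microscopy (cryo-EM), or when the object moves, the directions are lost and even their distribution may be unknown. One must then ask whether the data determine the object at all. We study this question in 2D.

One line of work recovers the angles from the geometric moments of the projections. It goes back to Goncharov~\cite{goncharov} and was developed by Basu and Bresler~\cite{basu}, who gave conditions under which finitely many projections determine their angles. Lamberg and Ylinen~\cite{lamberg} used the algebraic geometry of the moment equations to show that infinitely many projections determine a sufficiently asymmetric object. A second line of work regards the probability law of a projection as the data, as Panaretos~\cite{panaretos} and Gupta et al.~\cite{cryogan} do in 3D.

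Zehni and Zhao~\cite{zz} combine the two to justify their algorithm UVTomo-GAN. Their Theorem~1 says that the law of a clean projection determines both the image and the angle distribution modulo $\OO$, and their Theorem~2 extends this to noisy data. The proof selects finitely many projections, identifies their angles by~\cite[Cor.~5 of Thm.~9]{basu}, solves a linear system for the image, and compares the angle distributions in total variation. The difficulty lies in the result quoted from~\cite{basu}. Its moment hypothesis is assumed during the proof but appears in neither theorem.

\subsection{Contributions}
We prove both theorems directly. The algebra we need consists of two facts: a nonzero polynomial has finitely many roots, and a rational function with no zero or pole in $\CC\setminus\{0\}$ is a monomial. There is no selection of views, no analysis of a polynomial system and no reconstruction step. The whole proof of the clean case is the three steps of Appendix~\ref{sec:proof1}.

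The theorems of~\cite{zz} cannot be proved exactly as printed, since they have counterexamples, even with uniform angles. We prove them under a hypothesis strictly weaker than the one used in~\cite{zz}. In a separate argument, on which the proof does not depend, we show that their conclusions fail for every image that violates this hypothesis.

Reading angles from moments is the idea of~\cite{goncharov,basu}, and~\cite{lamberg} is the closest precedent for the recovery of the image. Tracking the poles at $0$ and $\infty$ is a standard device for decomposing Laurent polynomials~\cite[Lemma~2.1]{zieve}; see also~\cite{hong} on reparameterizing trigonometric curves. We remove the noise as in~\cite{cryogan,zz}. What we add is the reduction of the joint recovery problem to a single rational function, and the exact condition that results.

Sections~\ref{sec:model} and~\ref{sec:method} set up the model and the moments. Section~\ref{sec:analysis} states the results, Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

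\section{Projection Formation Model}
\label{sec:model}
We identify the plane with $\CC$ and an angle $\theta$ with the point $z=e^{i\theta}$ of the unit circle $\T$. An \emph{image} is a real function $f\in\mathcal{L}_1(\mathbb{B}_2)\cap\mathcal{L}_2(\mathbb{B}_2)=\mathcal{L}_2(\mathbb{B}_2)$, extended by zero outside the unit disk $\mathbb{B}_2$. Its projections are
\begin{equation}
(\Pj_z f)(t)=\int_{-\infty}^{\infty} f\big((t+iy)z\big)\,dy,\qquad z\in\T .
\end{equation}
By Cauchy--Schwarz, $\Pj_z$ is a bounded operator into $H=\mathcal{L}_2[-1,1]$. Rotations act continuously on $\mathcal{L}_2(\mathbb{B}_2)$, so $z\mapsto\Pj_z f$ is continuous.

A clean measurement is $\Pj_z f$, where $z$ is unobserved and has distribution $p$. A noisy measurement is the sequence
\begin{equation}
\zeta[n]=\langle \Pj_z f,e_n\rangle+\varepsilon[n],\qquad n=1,2,\dots
\label{eq:noisy}
\end{equation}
As in~\cite{zz}, the $\varepsilon[n]$ are IID and independent of $z$, with a fixed law whose characteristic function $\chi$ has no zeros. The $e_n$ are any fixed functions with dense span in $H$. This makes precise the assumption, implicit in~\cite{zz}, that the clean samples determine the projection.

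\section{Method}
\label{sec:method}
\subsection{Moment Representation}
For $\zeta\in H$ and $d\ge0$ let $\mu_d(\zeta)=\int_{-1}^1t^d\zeta(t)\,dt$. Fubini's theorem gives the Helgason--Ludwig identity
\begin{equation}
F_d(z):=\mu_d(\Pj_z f)=\iint (x\cos\theta+y\sin\theta)^d f\,dx\,dy .
\label{eq:moments}
\end{equation}
We write $G_d$ for the moments of a second image $g$. The degree of a Laurent polynomial $\sum_k a_kz^k$ is the largest $|k|$ with $a_k\neq0$; all constants have degree $0$. We use two properties.

\smallskip
\noindent\textbf{(M1)} $F_d$ is a Laurent polynomial of degree at most $d$, and $F_d(-z)=(-1)^dF_d(z)$. If $F_d$ is not constant, its poles are exactly $0$ and $\infty$.

\noindent\textbf{(M2)} The sequence $(F_d)_{d\ge0}$ determines $f$.
\smallskip

For (M1), substitute $\cos\theta=(z+z^{-1})/2$ and $\sin\theta=(z-z^{-1})/(2i)$ in~\eqref{eq:moments}. Since $F_d$ is real on $\T$, the coefficients of $z^k$ and $z^{-k}$ are conjugate, so both poles occur. For (M2), if every $F_d$ vanishes, then the homogeneous forms~\eqref{eq:moments} have zero coefficients. Hence $f$ is orthogonal to all polynomials, and $f=0$.

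\subsection{Reading the Angle from a Projection}
We call $f$ \emph{admissible} if it satisfies the following conditions.

\smallskip
\noindent\textbf{(A)} The angle is a rational function of the moments. That is, there are complex polynomials $U,V$ in finitely many of the $\mu_d$ such that, on $\T$,
\begin{equation}
U(\Pj_z f)=z\,V(\Pj_z f),\qquad V(\Pj_z f)\not\equiv0 .
\label{eq:decoder}
\end{equation}
\noindent\textbf{(B)} $\deg F_d>d/3$ for some $d$.
\smallskip

The proof in~\cite{zz} assumes that $F_2$ is not of the form $\beta F_1^2+\gamma$. It also needs $F_1\not\equiv0$ to define its set of excluded angles. Together these say that\footnote{This is the determinant condition of~\cite{zz}, once its entry $v_{1,1}$ is corrected to $2v_{1,1}$, the coefficient of $\cos\theta\sin\theta$ in $F_2$.}
\begin{equation}
1,\ F_1^2,\ F_2\ \text{ are linearly independent.}
\label{eq:bb}
\end{equation}
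Such an image is admissible. Indeed, by (M1) the three functions in~\eqref{eq:bb} form a basis of $\mathrm{span}\{z^{-2},1,z^2\}$. This space contains $zF_1$, so for some $\alpha,\beta,\gamma\in\CC$,
\begin{equation}
z=\frac{\alpha+\beta F_1(z)^2+\gamma F_2(z)}{F_1(z)} .
\label{eq:explicit}
\end{equation}
This is (A), and (B) holds with $d=1$.

\section{Analysis}
\label{sec:analysis}
\subsection{Notations}
The elements $\Gamma\in\OO$ restrict on $\T$ to the maps $z\mapsto cz^{\pm1}$ with $|c|=1$. They act on images by $\Gamma f=f\circ\Gamma^{-1}$ and on angle distributions by pushforward. The orbits are written $[f]$ and $[p]$. A change of variables gives
\begin{equation}
\Pj_{\Gamma z}(\Gamma f)=\Pj_z f .
\label{eq:covariance}
\end{equation}
We write $\Pc_{f,p}$ and $\Pn_{f,p}$ for the laws of the clean and noisy measurements when $z\sim p$.

\subsection{Theoretical Results}
\noindent\textbf{Theorem 1}: Let $f$ be an admissible image and $g$ any image. Let $p_f,p_g$ be probability distributions on $\T$, where $p_f$ has no atoms. If
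\begin{equation}
\Pc_{f,p_f}=\Pc_{g,p_g},
\end{equation}
then exactly one $\Gamma\in\OO$ satisfies $f=\Gamma g$, and this $\Gamma$ also satisfies $p_f=\Gamma p_g$. In particular, $[f]=[g]$ and $[p_f]=[p_g]$.

\smallskip
\noindent See Appendix~\ref{sec:proof1} for the proof. The theorem allows any bounded density $p_f$, even one supported on a short arc, and places no condition on the competing pair $(g,p_g)$.

\smallskip
\noindent\textbf{Theorem 2}: Let $f$ be an admissible image and let $p$ have no atoms. For any image $\widehat f$ and any distribution $\widehat p$,
\begin{equation}
\Pn_{f,p}=\Pn_{\widehat f,\widehat p}\ \Rightarrow\ \widehat f=\Gamma f,\quad \widehat p=\Gamma p
\end{equation}
for a unique $\Gamma\in\OO$.

\smallskip
\noindent See Appendix~\ref{sec:proof2} for the proof. Any method that matches the law of the noisy data exactly has thus found the true pair, up to $\OO$. The next result shows that no valid case is lost by assuming admissibility.

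\smallskip
\noindent\textbf{Theorem 3}: Let $f$ be an image that is not admissible, and let $p$ be any bounded density. There are an image $g$ and a bounded density $q$ such that $(f,p)$ and $(g,q)$ have the same clean and noisy laws, but $[f]\neq[g]$ or $[p]\neq[q]$.

\smallskip
\noindent See Appendix~\ref{sec:proof3} for the proof.

Parts of the argument in~\cite{zz} use images with a finite Hartley--Bessel (HB) expansion and finitely many angles. This is a separate model, because a nonzero bandlimited function cannot have compact support. Appendix~\ref{sec:hb} shows that our proof covers it as well.

\section{Examples}
\label{sec:examples}
The examples and Theorem~3 use the Zernike polynomials $Z_{d,k}=\rho_d^{|k|}(r)e^{ik\varphi}$, where $|k|\le d$ and $k\equiv d \pmod 2$. They form an orthogonal basis of complex $\mathcal{L}_2(\mathbb{B}_2)$, with $\|Z_{d,k}\|^2=\pi/(d+1)$ and $\overline{Z_{d,k}}=Z_{d,-k}$. Cormack's formula~\cite{cormack} states that
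\begin{equation}
\Pj_zZ_{d,k}=z^k\psi_d,\qquad \psi_d(t)=\frac{2\sqrt{1-t^2}}{d+1}\,u_d(t),
\label{eq:cormack}
\end{equation}
where $u_d$ is the Chebyshev polynomial of the second kind. By orthogonality, $\mu_j(\psi_d)=0$ for $j<d$, and $\mu_d(\psi_d)\neq0$.

\smallskip
\noindent\textbf{A hypothesis is needed}: A radial image has the same projection at every angle, so its data say nothing about $p$. The image can be lost too. On $\mathbb{B}_2$ take the nonnegative functions
\begin{equation*}
f=1+(3x^2+3y^2-2)x,\qquad g=1+x^3-3xy^2 .
\end{equation*}
Their projections are $2\sqrt{1-t^2}\,[1+(2t^3-t)\cos k\theta]$, with $k=1$ for $f$ and $k=3$ for $g$. For uniform $\theta$ the two laws coincide. Yet $[f]\neq[g]$, since only $g$ has threefold symmetry.

\smallskip
\noindent\textbf{Asymmetry is not enough}: The image $\mathrm{Re}\,Z_{3,1}+\mathrm{Im}\,Z_{6,2}$ has projections $\psi_3\cos\theta+\psi_6\sin2\theta$. The moments $F_3$ and $F_6$ give $\cos\theta$ and $\sin\theta$ rationally, so (A) holds and the image has no symmetry. However, $\deg F_d\le d/3$ for all $d$, so Theorem~3 applies.

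\smallskip
\noindent\textbf{Admissibility is weaker than~\eqref{eq:bb}}: The image $\mathrm{Re}\,Z_{2,2}+\mathrm{Re}\,Z_{3,3}+\mathrm{Im}\,Z_{3,3}$ has $F_1=0$, so~\eqref{eq:bb} fails. Here $F_2\propto\cos2\theta$, which gives (B), and
\begin{equation*}
F_3^2\propto1+\sin6\theta=1+(4\cos^22\theta-1)\sin2\theta .
\end{equation*}
Thus $z^2$ is rational in $F_2$ and $F_3$. So is the even Laurent polynomial $zF_3$, and hence so is $z$. This gives (A).

\section{Conclusion}
\label{sec:conclusion}
When the angle can be read rationally from the moments, two explanations of the same projection law differ by a rational map of the circle. Its poles make it a monomial, and degree and parity make it a rotation or reflection. This proves the recovery guarantees of~\cite{zz} for admissible images, and for bounded angle densities no other image on the disk enjoys them. Our results concern exact laws. They do not address sample complexity or the convergence of an algorithm.

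\section{Appendix}
\subsection{Proof of Theorem 1}
\label{sec:proof1}
\noindent\textbf{Step 1: The angles are related by a rational map.}
Apply the angle formula of $f$ to the projections of $g$:
\begin{equation}
R(w)=\frac{U(\Pj_wg)}{V(\Pj_wg)} .
\end{equation}
By (M1), the numerator and denominator are Laurent polynomials in $w$.

The set $E=\{z\in\T:V(\Pj_zf)=0\}$ is finite, so $p_f(E)=0$. The common law therefore gives full mass to the $\sigma$-compact set $\{\Pj_zf:z\in\T\setminus E\}$. So for $p_g$-almost every $w$ we have $\Pj_wg=\Pj_zf$ for some $z\in\T\setminus E$, and~\eqref{eq:decoder} gives $z=R(w)$. Thus $R$ is a well-defined rational function, and
\begin{equation}
R(w)\in\T,\quad \Pj_wg=\Pj_{R(w)}f\quad\text{for $p_g$-a.e.\ }w .
\label{eq:match}
\end{equation}
Pushing the common law forward by $U/V$ shows that
\begin{equation}
w\sim p_g\ \Rightarrow\ R(w)\sim p_f .
\label{eq:push}
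\end{equation}
Since $p_f$ has no atoms, $R$ is not constant and~\eqref{eq:match} holds at infinitely many $w$. Rational functions that agree at infinitely many points are equal, so taking moments in~\eqref{eq:match} gives
\begin{equation}
G_d=F_d\circ R\qquad\text{for all }d\ge0 .
\label{eq:compose}
\end{equation}

\noindent\textbf{Step 2: The map is a rotation or reflection.}
Take $d$ as in (B). Then $F_d$ has poles at $0$ and $\infty$. By~\eqref{eq:compose}, a zero or pole of $R$ in $\CC\setminus\{0\}$ would be a pole of $G_d$, which has none there. Hence $R(w)=cw^n$ with $n\neq0$, and $|c|=1$ by~\eqref{eq:match}. Comparing degrees,
\begin{equation}
|n|\deg F_d=\deg G_d\le d<3\deg F_d ,
\end{equation}
so $|n|\le2$. If $n$ were even, every $G_j$ would be an even function. For odd $j$, (M1) would then force $G_j=0$ and hence $F_j=0$. All the $F_j$ would be even functions, which contradicts~\eqref{eq:decoder}. So $n=\pm1$, and $R$ agrees on $\T$ with some $\Gamma\in\OO$.

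\smallskip
\noindent\textbf{Step 3: Conclusion.}
By~\eqref{eq:covariance} and~\eqref{eq:compose}, the image $\Gamma g$ has moments $G_d\circ\Gamma^{-1}=F_d$. So $f=\Gamma g$ by (M2), and $p_f=\Gamma p_g$ by~\eqref{eq:push}. If also $f=\Gamma'g$, then $\Pj_wg=\Pj_{\Gamma'w}f$. Hence $R(w)=\Gamma'w$ whenever $\Gamma'w\notin E$, and $\Gamma'=\Gamma$. $\blacksquare$

\subsection{Proof of Theorem 2}
\label{sec:proof2}
We deconvolve as in~\cite{cryogan,zz}. For a finite real combination $e=\sum_n\omega_ne_n$, independence in~\eqref{eq:noisy} gives
\begin{equation*}
\mathbb{E}\exp\Big(i\sum_n\omega_n\zeta[n]\Big)=\mathbb{E}\big[\exp(i\langle\Pj_zf,e\rangle)\big]\prod_n\chi(\omega_n),
\end{equation*}
and likewise for $(\widehat f,\widehat p)$. The product is nonzero, so the characteristic functionals of the two clean laws agree at every such $e$. By density and dominated convergence they agree on $H$. A Borel probability measure on a separable Hilbert space is determined by its characteristic functional, so $\Pc_{f,p}=\Pc_{\widehat f,\widehat p}$. Apply Theorem~1 and invert the transformation it provides. $\blacksquare$

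\subsection{Proof of Theorem 3}
\label{sec:proof3}
Equal clean laws give equal noisy laws, so we consider only the former.

\smallskip
\noindent\textbf{Case 1: (A) fails.}
We first find a function $h$ such that $\Pj_zf$ depends only on $h(z)$, where $h$ is either $z^n$ with $n\ge2$, or a nonconstant Laurent polynomial that is real on $\T$ (compare~\cite{hong,zieve}). Moments determine a projection, so it suffices to make each $F_d$ a function of $h$.

If all the $F_d$ are constant, take $h=z^2$. Otherwise they generate a field $K$ with $\CC\subsetneq K\subsetneq\CC(z)$. L\"uroth's theorem~\cite{vdw} states that such a field is $\CC(h)$ for some rational function $h$, unique up to a M\"obius transformation. Normalize so that $h(\infty)=\infty$ and $h(0)\in\{0,\infty\}$. A nonconstant $F_d$ is a rational function of $h$, so its pole set $\{0,\infty\}$ is a union of fibers of $h$.
\begin{itemize}
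\item If $h(0)=0$, then $0$ is the only zero of $h$ and $\infty$ its only pole. After scaling, $h=z^n$, and $n\ge2$ because $K\neq\CC(z)$.
\item If $h(0)=\infty$, then $h$ is a Laurent polynomial. Put $h^*(z)=\overline{h(1/\bar z)}$. Since $F_d^*=F_d$, the function $h^*$ also generates $K$. It has the same poles as $h$, so $h^*=ah+b$. The functions $h+h^*$ and $i(h-h^*)$ are real on $\T$, affine in $h$, and not both constant. Replace $h$ by a nonconstant one.
\end{itemize}

For all but finitely many $z_0\in\T$, there is a diffeomorphism $\sigma$ from a closed arc $I$ centered at $z_0$ onto a disjoint arc, with $h\circ\sigma=h$. For $h=z^n$, rotate by $2\pi/n$. For real $h$, discard the finitely many $z_0$ for which $h(z_0)$ is a critical value of $h|_{\T}$. Any remaining value lies strictly between the extremes of $h|_{\T}$, so it is attained at a second point, and $h|_{\T}$ is locally invertible at both points.

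Choose such a $z_0$ in the support of $p$, which is infinite. Let $\nu$ be the pushforward of $p\mathbf{1}_I$ under $\sigma$, minus $p\mathbf{1}_I$. It is a nonzero bounded function. For $0\le\tau\le1$, the function $q_\tau=p+\tau\nu$ is a bounded density with $\Pc_{f,q_\tau}=\Pc_{f,p}$. The quadratic $\|q_\tau\|_2^2$ is not constant in $\tau$, whereas $\OO$ preserves this norm. So $[q_\tau]\neq[p]$ for some $\tau$, and we take $(g,q)=(f,q_\tau)$.

\smallskip
\noindent\textbf{Case 2: (A) holds and (B) fails.}
Expand $f=\sum a_{d,k}Z_{d,k}$. By~\eqref{eq:cormack} and the orthogonality of the $u_d$,
\begin{equation*}
\langle\Pj_zf,u_d\rangle=\frac{\pi}{d+1}\sum_ka_{d,k}z^k .
\end{equation*}
The left side is a linear combination of $F_0,\dots,F_d$, so its degree is at most $d/3$. Thus $a_{d,k}=0$ when $3|k|>d$, and
\begin{equation*}
g=\sum_{3|k|\le d}a_{d,k}Z_{d,3k}
\end{equation*}
is a real image with the same norm as $f$. By~\eqref{eq:cormack}, $\Pj_wg=\Pj_{w^3}f$. The function $q(w)=p(w^3)$ is a bounded density, and $w\sim q$ implies $w^3\sim p$. Hence $\Pc_{g,q}=\Pc_{f,p}$.

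By (A), some $F_d$ is not constant, and then $\deg G_d=3\deg F_d\neq\deg F_d$. Since $\OO$ preserves these degrees, $[g]\neq[f]$. $\blacksquare$

\subsection{Details on the Hartley--Bessel Model}
\label{sec:hb}
\noindent\textbf{Bandlimited images}: In this model the Hartley transforms of $f$ and $g$ vanish outside a disk of radius $s$. Inside it, they lie in the real span of a fixed finite set of functions $J_k(\lambda\xi)(\cos k\theta+\sin k\theta)$ with $|k|\le K_{\max}$. Each of these is an everywhere convergent power series in the Cartesian frequency variables.

Represent $\Pj_zf$ by its Hartley transform, which is the central slice of the transform of $f$ in direction $z$. Let $H$ be the finite-dimensional span of all such slices, and let $\mu_d$ be the $d$-th derivative of a slice at the origin. Then $F_d$ is $d!$ times the degree $d$ Taylor term of the transform of $f$, evaluated at $(\cos\theta,\sin\theta)$. So (M1), (M2), \eqref{eq:covariance} and the continuity of $z\mapsto\Pj_zf$ all hold. The proofs of Theorems~1 and~2 use no other property of images and apply unchanged.

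\smallskip
\noindent\textbf{Finitely many angles}: In the same model, Theorems~1 and~2 hold for a discrete $p_f$ under the conditions used in the proof in~\cite{zz}. These are that $f$ satisfies~\eqref{eq:bb}, that $p_f$ has at least nine atoms and none is a zero of $F_1$, and that an HB image is determined by its projections at these angles when they are known. The last condition holds whenever there are more than $2K_{\max}$ atoms.

To see this, use~\eqref{eq:explicit} in Step~1, so that $R=N/G_1$ with $N=\alpha+\beta G_1^2+\gamma G_2$. Relations~\eqref{eq:match} and~\eqref{eq:push} required only $p_f(E)=0$. They now show that $R$ is not constant and that~\eqref{eq:match} holds at nine or more points. Write $F_1=bz+\bar bz^{-1}$. At those points, $G_1=F_1\circ R$ gives
\begin{equation*}
bN^2+\bar b\,G_1^2-G_1^2N=0 .
\end{equation*}
The left side is a Laurent polynomial of degree at most $4$ with nine zeros, so it vanishes identically. Thus $G_1=F_1\circ R$ as rational functions. The pole and degree comparison of Step~2, with $d=1$, gives $R=\Gamma\in\OO$.

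By~\eqref{eq:match} and~\eqref{eq:push}, $p_f=\Gamma p_g$ and $\Pj_zf=\Pj_z(\Gamma g)$ at every atom $z$ of $p_f$. Hence $f=\Gamma g$. The uniqueness of $\Gamma$ and the noisy case follow as before. $\blacksquare$

\end{document}
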